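# The Sample Exponent of Dynamic Programming Is a Shannon Capacity: Bounded Drift and Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo grid dynamic programming leaves two choices to its user: how many particles to draw, and from which density. We study both for systems $x_{k+1}=f(x_k,u_k)+w_k$ in $\mathbb R^d$ with bounded drift, bounded costs, finitely many controls and log-concave noise. Let $C$ be the Shannon capacity of the channel that carries $(x_k,u_k)$ to $x_{k+1}$. Fix the horizon, the accuracy and the number of controls, and count the states at which a randomized method must evaluate the costs before it can estimate the expected cost-to-go at any given state. For Gaussian noise this number is $\exp(C+O(1+\sqrt C))$, uniformly in $d$ and $f$. It is attained by a grid with truncated weights, drawn from the capacity-achieving output density, and it is polynomial in $d$ exactly when $C=O(\log d)$. For every log-concave noise the exponent is $C+O(d^{3/4}\log 2d+\log(1+C))$. The bounds hold for finite-horizon and discounted costs, and the same grid handles one-step probabilistic constraints up to a small change of the violation level. For a finite horizon and a given initial state, a suitable grid can be built by simulation alone.

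## I. Introduction

Dynamic Programming (DP) characterizes optimal feedback for general stochastic systems, but it asks for a function on the whole state space. For deterministic methods, the worst-case cost of computing this function is exponential in the dimension [1]. A worst-case bound does not say how hard a particular system is.

Randomization has been the main route around this obstacle. Rust [2] solved the DP equation on uniformly sampled states and obtained polynomial complexity for suitably bounded transition densities. Bray [3] showed that those hypotheses make almost all state variables nearly memoryless. Stochastic meshes [4], [5] admit more general models, but the bounds of [5] involve the extreme values of the transition density, which can be exponential in the dimension. Tree and multilevel methods [6], [7] avoid the dimension by treating one state at a time, at a cost exponential in the horizon.

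Ramadan, Al-Tawaha, Shouman, Atallah and Jin [8] let the particles come from any density with full support. They suggested concentrating the particles in important regions, and they treated probabilistic constraints by discarding infeasible particles. Their analysis is asymptotic. It does not say which density to use, how much it can save, or whether another method could save more.

This paper answers these questions to leading exponential order, for bounded drift, bounded costs, finitely many controls and log-concave noise. One step of the dynamics is a noisy channel, with some capacity $C$. We show that about $e^C$ particles suffice, and that no randomized adaptive method can build a solution for the whole state space from substantially fewer evaluations of the costs. The statement holds for each drift separately. For Gaussian noise the optimal density is the capacity-achieving output density, and the error terms do not involve the dimension.

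The proof follows a path known from other problems. When a log-likelihood ratio concentrates, its mean governs the sample size of importance sampling [9], the resolvability of a channel [10] and the size of codes [11]. The difficulty is to obtain concentration when the range of $f$ has no structure. Known Gaussian arguments lose a term of order $\sqrt d$ [12], [13], and the metric description of $C$ in [14] holds up to constant factors. We remove the dimension with Ehrhard's inequality, following [15], [16]. For log-concave noise, whose coordinates may be dependent, we prove a concentration result that appears to be new (Lemma 5). We close with examples showing the role of the hypotheses.

## II. Finite-Horizon

Consider the system
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^d,\quad u_k\in\mathbb U,$$
where the $w_k$ are independent copies of a vector $w$ with density $\mathcal W$. The DP recursion with horizon $T$ is $V_T=\ell_T$ and
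$$G_k(x,u)=\mathbf E\,V_{k+1}(f(x,u)+w),\qquad V_k(x)=\min_u\{\ell_k(x,u)+G_k(x,u)\}.$$
We put $H=T$, so that $0\le V_k\le H$ for $k\ge1$.

**Assumption 1.**
1. The set $\mathbb U$ is finite, $f$ is Borel, and $\Theta=f(\mathbb R^d\times\mathbb U)$ is bounded.
2. The density $\mathcal W$ is log-concave.
3. The costs are Borel, with values in $[0,1]$.

**Remark 1.** A compact forward invariant state space, as in [8], is covered by extending $f$ outside it by one of its own values. After an affine change of coordinates we may, and do, assume that $w$ has mean zero and identity covariance. The letter $\kappa$ denotes a universal constant that may change between occurrences, and $\Phi$ is the standard normal distribution function.

Write $p_\theta=\mathcal W(\cdot-\theta)$ and $D(p\|q)=\int p\log(p/q)$. The *capacity of the dynamics* is
$$C=\sup_\pi\sum_\theta\pi(\theta)\,D(p_\theta\,\|\,\pi*\mathcal W),$$
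where $\pi$ ranges over finitely supported laws on $\Theta$. It is finite, because bounded covariance implies bounded entropy. By Kemperman's theorem [17], the densities $\pi*\mathcal W$ of a maximizing sequence converge in $L^1$ to a density $q^\star$, and
$$\sup_{\theta\in\Theta}D(p_\theta\|q^\star)=C\le\sup_{\theta\in\Theta}D(p_\theta\|q)\quad\text{for every density }q.\tag{1}$$
Taking a weak limit point of the sequence gives $q^\star=\pi^\star*\mathcal W$ for a law $\pi^\star$ on the closure of $\Theta$.

We use the algorithm of [8] with one change: the importance weights are truncated, as in [18].

> **Algorithm 1: Truncated particle DP.**
>
> Draw $\xi^1,\dots,\xi^N$ independently from a density $\mathcal X$. For a threshold $\tau$, define
> $$\mathcal M^j(x,u)=\min\Big\{\frac{\mathcal W(\xi^j-f(x,u))}{\mathcal X(\xi^j)},\ \tau\Big\},\qquad c^j(x,u)=\frac{\mathcal M^j(x,u)}{\sum_i\mathcal M^i(x,u)},$$
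> with $c^j=1/N$ if the sum vanishes. Set $\Omega_T^l=\ell_T(\xi^l)$. For $k=T-1,\dots,0$, set
> $$\tilde G_k(x,u)=\sum_j\Omega^j_{k+1}c^j(x,u),\qquad \Omega_k^l=\min_u\{\ell_k(\xi^l,u)+\tilde G_k(\xi^l,u)\}.$$
> The feedback at time $k$ and state $x$ minimizes $\ell_k(x,u)+\tilde G_k(x,u)$.

We compare it with all methods of the following kind. A method knows $f$, $\mathcal W$ and the horizon, and may randomize and compute without limit. It reads all the costs at no more than $n$ adaptively chosen states, and then returns a function $\hat G$. Let $n^\star(\delta)$ be the least $n$ for which some method achieves
$$\Pr\big(|\hat G(x,u)-G_0(x,u)|\le\delta\big)\ge 3/4$$
for every $(x,u)$ and all costs allowed by Assumption 1.

Throughout, $\delta\in(0,1/4]$, $\beta\in(0,1)$, $\eta=\delta/(6H^2)$ and $\lambda=\log(1/\eta)$. For Gaussian noise, put
$$E_-=C-4\sqrt C,\qquad E_+=\begin{cases}(\sqrt C+\sqrt\lambda)^2,&\lambda\le C,\\ 2C+2\lambda,&\lambda>C.\end{cases}$$
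For any other log-concave noise, put, with $\kappa$ large enough,
$$E_-=C-\kappa d^{3/4}\log 2d,\qquad E_+=C+\kappa\lambda d^{3/4}\log 2d.$$

**Theorem 1.** *Let Assumption 1 hold.*

*(a) There is a density $\mathcal X$, depending only on $\Theta$ and $\mathcal W$, with the following property. Run Algorithm 1 with $\tau=\eta e^{E_+}$ and*
$$N\ge\kappa\,e^{E_+}\big(E_++\log(H|\mathbb U|/\beta)\big).\tag{2}$$
*For each $x$, with probability at least $1-\beta$, we have $|\tilde G_k(x,u)-G_k(x,u)|\le\delta$ for all $k$ and $u$, and the feedback started at $x$ has expected cost at most $V_0(x)+3H\delta$. For Gaussian noise, $\mathcal X=q^\star$.*

*(b) $n^\star(\delta)\ge e^{E_-}/80$, even if the costs are known to be $\kappa d^{3/2}$-Lipschitz.*

The rest of this section reduces the two parts to the two tails of a likelihood ratio. Section III bounds these tails.

Call $(\mathcal X,\tau)$ *$\eta$-admissible* if
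$$\int p_\theta\min\Big\{\frac{p_\theta}{\tau\mathcal X},1\Big\}\le\eta\qquad\text{for all }\theta\in\Theta.\tag{3}$$
This property persists when $\tau$ increases, and it implies
$$\int(p_\theta-\tau\mathcal X)_+\le\eta.\tag{4}$$
A *test function* is a Borel function $g_{x,u}(y)$ of $(x,u,y)$ with values in $[0,1]$.

**Lemma 1.** *Suppose (3) holds for some $\eta\le1/6$, and $N\ge\tau/\eta$. Fix $u$ and a test function, and let $x$ be a fixed state or a specified particle. With probability at least $1-4e^{-N\eta/(3\tau)}$,*
$$\Big|\sum_jc^j(x,u)\,g_{x,u}(\xi^j)-\int p_{f(x,u)}\,g_{x,u}\Big|\le6\eta.\tag{5}$$

*Proof.* First let $x$ be fixed, and abbreviate $p=p_{f(x,u)}$ and $g=g_{x,u}$. The variables $\mathcal M^jg(\xi^j)$ are independent and lie in $[0,\tau]$. Their mean $\int\min\{p,\tau\mathcal X\}g$ is within $\eta$ of $\int pg$, by (4). Their second moment is at most $\tau\eta$, by (3). By Bernstein's inequality, their average $\bar Y_g$ is within $\eta$ of its mean except with probability $2e^{-N\eta/(3\tau)}$.

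If $x=\xi^l$, condition on $\xi^l$ and replace the $l$th summand by an independent copy of the other summands. This moves the average by at most $\tau/N\le\eta$.

In both cases, $|\bar Y_g-\int pg|\le3\eta$ and $|\bar Y_1-1|\le3\eta$ with the stated probability. The sum in (5) equals $\bar Y_g/\bar Y_1\in[0,1]$, which differs from $\bar Y_g$ by at most $|1-\bar Y_1|$. ∎

**Proposition 1.** *The conclusions of Theorem 1(a) hold for any $\eta$-admissible pair, provided*
$$N\ge(3\tau/\eta)\log(48NH|\mathbb U|/\beta).\tag{6}$$

*Proof.* Given at most $4H$ test functions, call a state *good* if (5) holds there for all of them and all $u$. A fixed state or a particle fails to be good with probability at most $\beta/(3N)$. By Fubini's theorem and Markov's inequality, the states that are not good have $\mathcal X$-measure above $1/N$ with probability at most $\beta/3$. Hence, with probability at least $1-\beta$:

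- $x$ and all particles are good;
- from any state and under any control, the next state is good with probability at least $1-\tau/N-\eta\ge1-2\eta$, by (4).

Use the test functions $V_1/H,\dots,V_T/H$. Let $e_k$ be the supremum of $|\tilde G_k-G_k|$ over good states and all controls, with $e_T=0$. Then $|\Omega^j_{k+1}-V_{k+1}(\xi^j)|\le e_{k+1}$, so $e_k\le e_{k+1}+6\eta H$. Thus $e_k\le6\eta H^2=\delta$.

The excess cost of the feedback is the sum over $k$ of the expected gaps $\ell_k(x_k,u_k)+G_k(x_k,u_k)-V_k(x_k)$. A gap is at most $2\delta$ at a good state and at most $2H$ elsewhere. The sum is therefore at most $H(2\delta+4\eta H)\le3H\delta$. ∎

We turn to the lower bound. The next lemma holds for any noise density.

**Lemma 2.** *Let $g_1,\dots,g_m:\mathbb R^d\to[0,1]$ be Borel, with the sets $\{g_i>0\}$ disjoint. If $\int p_{\theta_i}g_i>2\delta$ for some $\theta_1,\dots,\theta_m\in\Theta$, then $n^\star(\delta)\ge m/2$.*

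*Proof.* Write $\theta_i=f(x^i,u^i)$. Take $\ell_1=\sum_is_ig_i$ with independent fair bits $s_i$, and let all other costs vanish. Flipping $s_i$ changes $G_0(x^i,u^i)$ by more than $2\delta$.

Fix the internal randomness of a method. If a run reads no state in $\{g_i>0\}$, the run with $s_i$ flipped is identical, so one of the two fails at $(x^i,u^i)$. Every run misses at least $m-n$ of these sets. The failure probability, averaged over $s$ and $i$, is thus at least $(m-n)/(2m)$. It must be at most $1/4$. ∎

Write $\mathcal W=e^{-\psi}$, with $\psi$ convex and lower semicontinuous. Let $K=\{\psi\le\psi(0)+d\}$, let $\|y\|_K=\inf\{t>0:y\in tK\}$, and let $\mathbb B$ be the Euclidean unit ball. Let $\mathcal W_t$ be the density of $(1+t)w$.

**Lemma 3.** *We have $\mathbf E\|w\|_K\le2$ and $K\supset\kappa_0\mathbb B$, for a universal $\kappa_0>0$. For $t>0$,*
$$\mathcal W(y-v)\le e^{3td}\,\mathcal W_t(y)\qquad\text{for all }y\in\mathbb R^d,\ v\in tK.\tag{7}$$

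*Proof.* Jensen's inequality and the entropy bound of [19] give $\psi(0)\le\mathbf E\psi(w)\le\min\psi+d$. Convexity along rays gives $\|y\|_K\le1+(\psi(y)-\min\psi)/d$, which proves the first claim.

For a unit vector $e$, we have $\langle e,w\rangle_+\le\|w\|_K\sup_{y\in K}\langle e,y\rangle$. The mean of the left side is at least a positive universal constant, since $\langle e,w\rangle$ is log-concave with mean zero and variance one. This proves the second claim.

Finally, $\psi\le\min\psi+2d$ on $K$. By convexity,
$$(1+t)\,\psi\big(y/(1+t)\big)\le\psi(y-v)+t(\min\psi+2d).$$
Hence $\mathcal W(y-v)\le e^{2td}\mathcal W(y/(1+t))=e^{2td}(1+t)^d\mathcal W_t(y)$. ∎

**Proposition 2.** *Suppose that $R\le0$, or that for every finitely supported law $\pi$ on $\Theta$ there is $\theta\in\Theta$ with*
$$\int_{\{p_\theta\ge e^R\,\pi*\mathcal W\}}p_\theta\ge0.95.\tag{8}$$
*Then $n^\star(\delta)\ge e^R/80$, even for $\kappa d^{3/2}$-Lipschitz costs.*

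*Proof.* We build a code greedily, in the manner of Feinstein [11]. For $k\le m=\lceil e^R/20\rceil$, we find $\theta_1,\dots,\theta_k$ and disjoint sets $A_1,\dots,A_k$ with $\sum_i\int_{A_i}p_{\theta_i}\ge0.9k$.

For $k=1$ take $A_1=\mathbb R^d$, which finishes the construction when $R\le0$. Given $k<m$ points, apply (8) to their uniform law. Let $\theta_{k+1}$ be the resulting point and $A_{k+1}$ the set in (8), and remove $A_{k+1}$ from the earlier sets. The sum gains at least $0.95$ and loses at most $k\int_{A_{k+1}}\pi*\mathcal W\le ke^{-R}\le0.05$.

At the end, at least $m/2$ indices have $\int_{A_i}p_{\theta_i}\ge0.8$. For these, define
$$g_i(y)=\big(2\Pr(y+\sigma\zeta\in A_i)-1\big)_+,\qquad \sigma=\kappa_0/(150d^{3/2}),$$
where $\zeta$ is a standard Gaussian vector. The sets $\{g_i>0\}$ are disjoint. Each $g_i$ is $1/\sigma$-Lipschitz, and so is $\sum_is_ig_i=\max_is_ig_i$.

By (7) with $t=|v|/\kappa_0$, the laws of $w$ and $w+v$ are both within $3td$ of $\mathcal W_t$ in total variation. So $w$ and $w+\sigma\zeta$ are within $6d^{3/2}\sigma/\kappa_0=0.04$ of each other. It follows that $\int p_{\theta_i}g_i\ge2(0.76)-1>2\delta$, and Lemma 2 applies. ∎

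## III. Concentration of the Likelihood Ratio

For a positive density $q$ and a point $\theta$, let
$$\iota=\log\frac{\mathcal W(w)}{q(\theta+w)},\qquad\text{so that}\quad\mathbf E\iota=D(p_\theta\|q).$$
Conditions (3) and (8) concern the tails of $\iota$, whereas (1) controls only its mean. We begin with Gaussian noise. The next inequality also follows from Chen's convexity theorem [16]; we give a direct proof.

**Lemma 4.** *Let $w$ be standard Gaussian, let $q=\pi*\mathcal W$ for any law $\pi$, and let $D=D(p_\theta\|q)$. Then*
$$\mathbf E\,e^{s\iota}\le e^{s(1+s)D}\qquad\text{for all }s\ge-1.$$

*Proof.* The function
$$F(w)=-\iota=\log\int e^{\langle w,\theta'-\theta\rangle-|\theta'-\theta|^2/2}\,\pi(d\theta')$$
is finite and convex, with $\mathbf EF=-D$ and $\mathbf Ee^F=1$. It dominates an affine function, so its lower tail is sub-Gaussian and the integrals below converge. If $D=0$, then $F=0$.

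Otherwise let $Y\sim\mathcal N(-D,2D)$, which also has $\mathbf EY=-D$ and $\mathbf Ee^Y=1$. Put $h(t)=\Pr(F\le t)-\Pr(Y\le t)$. Integration by parts gives
$$\int h=\int e^th=0,\qquad \mathbf Ee^{-sF}-\mathbf Ee^{-sY}=\int se^{-st}h(t)\,dt.\tag{9}$$
Ehrhard's inequality [20] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $\Phi^{-1}(\Pr(F\le t))$ is concave in $t$. Since $\Phi^{-1}(\Pr(Y\le t))$ is affine, $J=\{h\ge0\}$ is an interval.

If $J$ is unbounded or has empty interior, then $h$ changes sign at most once, up to a null set. The first two identities in (9) then force $h=0$ almost everywhere.

Otherwise let $t_1<t_2$ be the endpoints of $J$, and choose $a,b$ so that $se^{-st}-a-be^t$ vanishes at both. The map $r\mapsto sr^{-s}$ is convex for $s\ge-1$, so this expression is nonpositive on $J$ and nonnegative outside $J$. Its integral against $h$ is therefore nonpositive.

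In both cases, (9) gives $\mathbf Ee^{-sF}\le\mathbf Ee^{-sY}=e^{s(1+s)D}$. ∎

For general log-concave noise, $\iota$ need not be concave or continuous. We enlarge the noise density slightly, so that the logarithm of every mixture becomes Lipschitz. We use three known facts about a log-concave $w$ with mean zero and identity covariance.

- **(F1)** $\Pr(|\psi(w)-\mathbf E\psi(w)|>\kappa r\sqrt d)\le2e^{-r}$ for all $r>0$ [21].
- **(F2)** The law of $w$ satisfies a Poincaré inequality with constant $\rho=\kappa_1\log2d$, where $\kappa_1$ is universal [22]. Hence $\Pr(|g(w)-\mathbf Eg(w)|>\kappa rL\sqrt\rho)\le2e^{-r}$ for every $L$-Lipschitz $g$ [23].
- **(F3)** Under this Poincaré inequality, $S_n=n^{-1/2}(w_1+\dots+w_n)$ can be coupled with a standard Gaussian $\zeta$ so that $\mathbf E|S_n-\zeta|^2\le\rho d/n$ [24].

**Lemma 5.** *There are a number $\Delta\le\kappa d^{3/4}\log2d$ and a positive density $\widetilde{\mathcal W}\ge e^{-\Delta}\mathcal W$ such that, for every law $\pi$, every $\theta$ and $q=\pi*\widetilde{\mathcal W}$,*
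$$\Pr(|\iota-\mathbf E\iota|>r\Delta)\le4e^{-r}\qquad\text{for all }r>0.$$

*Proof.* We first cover $\mathbb B$ by few small translates of $K$. Let
$$n=\lceil d^{1/4}\log2d\rceil,\qquad a=16\sqrt n,\qquad b=\sqrt{8\rho d/n}.$$
Lemma 3 gives $\mathbf E\|S_n\|_K\le2\sqrt n$. By (F3) and Markov's inequality, $\zeta$ lies in $\Gamma=aK+b\mathbb B$ with probability at least $3/4$. So the symmetric convex set $\Gamma_0=\Gamma\cap(-\Gamma)$ has Gaussian measure at least $1/2$. By symmetry, each translate $z+\Gamma_0$ has measure at least $e^{-|z|^2/2}/2$.

We now argue as in the proof of the dual Sudakov inequality [25]. Take a maximal set of points $z\in4b\mathbb B$ whose translates $z+\Gamma_0$ are disjoint. It has at most $M=2e^{8b^2}$ points, and the sets $z+2\Gamma$ cover $4b\mathbb B$. Dividing by $4b$, we see that $\mathbb B$ is covered by at most $M$ translates of
$$\frac a{2b}K+\frac12\mathbb B.$$
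Apply this covering repeatedly to the remaining ball, $j=\lceil\log_22d\rceil$ times in all. Since $K$ is convex and contains $\kappa_0\mathbb B$, we obtain a set $\mathcal Z$ of at most $M^j$ points with
$$\mathbb B\subset\mathcal Z+tK,\qquad t=\frac ab+\frac1{\kappa_0d}.$$
Our choice of $n$ gives
$$\log|\mathcal Z|\le\kappa d^{3/4}\log2d,\qquad L:=3td+1\le\kappa d^{3/4}\sqrt{\log2d}.\tag{10}$$

Next define
$$\widehat{\mathcal W}(y)=\sup_v\,\mathcal W(y-v)\,e^{-L|v|}.$$
Then $\widehat{\mathcal W}\ge\mathcal W$, and $\log\widehat{\mathcal W}$ is finite and $L$-Lipschitz. If $i-1\le|v|\le i$ for an integer $i\ge1$, then $v\in iz+itK$ for some $z\in\mathcal Z$. By (7),
$$\widehat{\mathcal W}(y)\le\sum_{i\ge1}\sum_{z\in\mathcal Z}e^{3itd-L(i-1)}\,\mathcal W_{it}(y-iz).$$
Integrating gives $\int\widehat{\mathcal W}\le|\mathcal Z|e^L\sum_{i\ge1}e^{-i}\le|\mathcal Z|e^L$. Let $\widetilde{\mathcal W}=\widehat{\mathcal W}/\int\widehat{\mathcal W}$. By (10), it satisfies the required lower bound.

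The inequality $\widetilde{\mathcal W}(y+v)\le e^{L|v|}\widetilde{\mathcal W}(y)$ passes to mixtures, so $\log q$ is $L$-Lipschitz for every $\pi$. Now $\iota=-\psi(w)-\log q(\theta+w)$. Apply (F1) to the first term and (F2) to the second, and note that $\sqrt d+L\sqrt\rho\le\kappa d^{3/4}\log2d$. ∎

*Proof of Theorem 1.* When $\tau/\eta=e^{E_+}$, condition (2) implies (6). By Propositions 1 and 2, it remains to verify (3) and (8).

*Gaussian noise.* Take $\mathcal X=q^\star$. For $0<s\le1$, Lemma 4 and (1) bound the left side of (3) by
$$\tau^{-s}\,\mathbf Ee^{s\iota}\le\exp\big(s(1+s)C-s\log\tau\big).$$
If $\lambda\le C$, then $\log\tau=C+2\sqrt{C\lambda}$ and we take $s=\sqrt{\lambda/C}$. Otherwise $\log\tau=2C+\lambda$ and we take $s=1$. In both cases the bound equals $\eta$.

For (8), let $R=C-4\sqrt C$. We may assume $R>0$, that is, $C>16$. Given $\pi$, use (1) to choose $\theta$ with $D(p_\theta\|\pi*\mathcal W)\ge C-1$. Lemma 4 with $s=-2/\sqrt C$ gives
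$$\Pr(\iota<R)\le\exp\big(-sR+s(1+s)(C-1)\big)\le e^{-15/4}<0.05.$$

*Log-concave noise.* Take $\mathcal X=\pi^\star*\widetilde{\mathcal W}$. Since $\mathcal X\ge e^{-\Delta}q^\star$, we have $D(p_\theta\|\mathcal X)\le C+\Delta$ on $\Theta$. With $r=\log(8/\eta)$, Lemma 5 gives $\Pr(\iota>C+(1+r)\Delta)\le\eta/2$. Hence (3) holds whenever $\tau\ge(2/\eta)e^{C+(1+r)\Delta}$, and in particular for $\tau=\eta e^{E_+}$.

For (8), given $\pi$, take $q=\pi*\widetilde{\mathcal W}$ and choose $\theta$ with $D(p_\theta\|q)\ge C-1$. Then $\iota\ge C-1-5\Delta$ with probability at least $1-4e^{-5}>0.95$. Since $q\ge e^{-\Delta}\,\pi*\mathcal W$, condition (8) holds with $R=C-1-6\Delta\ge E_-$. ∎

**Corollary 1.** *Let Assumption 1 hold, and fix $H$, $\delta$ and $|\mathbb U|$. Uniformly in $d$, $f$ and $\mathcal W$,*
$$\log n^\star(\delta)=C+O\big(d^{3/4}\log2d+\log(1+C)\big).$$
*For Gaussian noise, $\log n^\star(\delta)=C+O(1+\sqrt C)$. Along a sequence of Gaussian systems, $n^\star(\delta)$ is polynomially bounded in $d$ if and only if $C=O(\log d)$.*

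*Proof.* Algorithm 1 forms $\tilde G_0$ from the costs at its $N$ particles. Apply Theorem 1 with $\beta=1/4$. ∎

**Remark 2.** The proof also gives a coding theorem and a strong converse for additive log-concave noise with an arbitrary bounded input set. Proposition 2 constructs a code with at least $e^{E_-}/20$ words and average success probability at least $0.9$. By (4), a code with $m$ words and average success probability at least $2\eta$ has $2\eta m\le\tau+\eta m$, so $m\le e^{E_+}$.

## IV. Adaptive Sampling

The law $\pi^\star$ may be hard to compute. For a given initial state, a forward pass can replace it. The next algorithm evaluates $f$, $\mathcal W$ and the costs, and it simulates $w$. It is told neither $C$ nor $\Theta$.

> **Algorithm 2: Particle DP with adaptive densities.**
>
> The grid at time $0$ is $\{x_0\}$, with $N_0=1$. For $k=0,\dots,T-1$:
> 1. List the $n_k=N_k|\mathbb U|$ points $f(\xi,u)$, with $\xi$ in the current grid. Set $S=0$ and $m=0$.
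> 2. For each listed $\theta$ in turn, estimate
> $$r(\theta)=\int(p_\theta-S)_+=\mathbf E\big(1-S(\theta+w)/\mathcal W(w)\big)_+$$
> from $\lceil2\eta^{-2}\log(4Tn_k/\beta)\rceil$ fresh draws. If the estimate exceeds $5\eta/2$, add $p_\theta$ to $S$ and add $1$ to $m$.
> 3. Draw the next grid of $N_{k+1}=\lceil m\eta^{-2}\log(8Tn_k/\beta)\rceil$ particles from $S/m$, with threshold $m/\eta$.
>
> Run the backward recursion of Algorithm 1, using at each time its own grid, density and threshold.

**Proposition 3.** *Let Assumption 1 hold, and put $\bar N=\kappa\eta^{-2}e^{E_+}(E_++\log(T|\mathbb U|/\beta))$. With probability at least $1-\beta$, Algorithm 2 returns $V_0(x_0)$ within $4\delta$, using at most $\kappa T|\mathbb U|\bar N^2$ evaluations, draws and vector operations.*

*Proof.* By Hoeffding's inequality, all estimates in Step 2 are accurate to $\eta/2$, except with probability $\beta/2$. Assume that they are, and let $(\mathcal X,\tau)$ be the pair of Theorem 1.

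Let $p_1,\dots,p_m$ be the densities accepted at one time step. Each had $r\ge2\eta$ when accepted, so by (4),
$$2\eta m\le\sum_i\int\Big(p_i-\max_{j<i}p_j\Big)_+=\int\max_ip_i\le\tau+\eta m.$$
Thus $m\le e^{E_+}$. Since $E_+\ge\lambda$, induction on $k$ gives $N_k\le\bar N$. Each listed point costs at most $\kappa\bar N$ operations, and so does drawing a new particle and evaluating $S$ there. This proves the operation count.

After Step 2, every listed point has $r(\theta)\le3\eta$, because $S$ only grows. The inequality $\min\{\eta z,1\}\le\eta+(1-1/z)_+$, applied to $z=p_\theta/S$, shows that $(S/m,m/\eta)$ is $4\eta$-admissible for the listed points.

Condition on the list and on $S$, and apply Lemma 1 to $V_{k+1}/H$. Each expectation is estimated within $24\eta H$, except with probability $\beta/(2Tn_k)$. Summing the errors as in Proposition 1 gives $24\eta H^2=4\delta$. ∎

For Gaussian noise with $C=O(\log d)$, this count is polynomial in $d$, $T$, $|\mathbb U|$ and $1/\delta$ together.

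## V. Infinite-Horizon Discounted Cost

Let $\alpha\in(0,1)$ and $H=1/(1-\alpha)$. The DP equation is
$$V(x)=\min_u\{\ell(x,u)+\alpha G(x,u)\},\qquad G(x,u)=\mathbf E\,V(f(x,u)+w).$$
With the particles and weights of Algorithm 1, its grid version is
$$\Omega^l=\min_u\{\ell(\xi^l,u)+\alpha\tilde G(\xi^l,u)\},\qquad\tilde G(x,u)=\sum_j\Omega^jc^j(x,u).\tag{11}$$
The weights form probability vectors, so value iteration converges geometrically to the unique solution of (11).

**Theorem 2.** *Under Assumption 1, Theorem 1 and Corollary 1 hold for the discounted problem, with $G$, $\tilde G$ and $V$ in place of $G_k$, $\tilde G_k$ and $V_0$.*

*Proof.* Only the error recursion and Lemma 2 depend on the cost criterion. Use the event of Proposition 1 with the test function $V/H$, and let $e=\max_l|\Omega^l-V(\xi^l)|$. At good states, $|\tilde G-G|\le e+6\eta H$. Hence $e\le\alpha(e+6\eta H)$, which gives $e+6\eta H\le\delta$. The bound on the feedback follows as before, with the gaps weighted by $\alpha^k$.

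In Lemma 2, take $\ell(x,u)=\sum_is_ig_i(x)$. Raising $s_i$ from $0$ to $1$ does not decrease $G$ anywhere, so it raises $V$ by at least $g_i$. It therefore raises $G(x^i,u^i)$ by at least $\int p_{\theta_i}g_i>2\delta$, as that proof requires. ∎

## VI. Probabilistic Constraints

Let $\mathbb S$ be a Borel safe set, and let $\epsilon\in(0,1)$ bound the probability of a violation in one step. The procedure of [8] starts from $\mathbb I=\{j:\xi^j\notin\mathbb S\}$ and allows the controls
$$U^N(x)=\Big\{u:\sum_{j\in\mathbb I}c^j(x,u)\le\epsilon\Big\}.$$
Whenever $U^N(\xi^l)$ is empty, $l$ joins $\mathbb I$. We repeat this until nothing changes. We then assign the largest cost, $\Omega^l=H$, to each $l\in\mathbb I$, and solve (11) for the other particles with $u\in U^N(\xi^l)$.

The exact counterpart at level $a$ starts from $\mathbb D_a^0=\mathbb S^c$ and sets
$$\mathbb D_a^{n+1}=\mathbb S^c\cup\{x:\Pr(\mathbb D_a^n\mid x,u)>a\text{ for all }u\}.$$
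These sets increase to a set $\mathbb D_a$. Let $U_a(x)=\{u:\Pr(\mathbb D_a\mid x,u)\le a\}$. Since $\mathbb U$ is finite, $U_a(x)$ is nonempty outside $\mathbb D_a$. The complement of $\mathbb D_a$ is the largest one-step probabilistic controlled invariant subset of $\mathbb S$; see [26].

Let $V_a$ equal $H$ on $\mathbb D_a$ and solve the discounted DP equation with $u\in U_a(x)$ elsewhere. Let $G_a(x,u)=\mathbf EV_a(f(x,u)+w)$. Both are nonincreasing in $a$.

The deletions reuse one sample for up to $N$ rounds, and they have no contraction property. Nevertheless, their errors do not accumulate.

**Theorem 3.** *Let Assumption 1 hold, take $\mathcal X$, $\tau$ and $N$ as in Theorem 2, and suppose $\gamma:=\delta/H^2\le\epsilon$. For each $x$, with probability at least $1-\beta$,*
$$\{j:\xi^j\in\mathbb D_{\epsilon+\gamma}\}\subset\mathbb I\subset\{j:\xi^j\in\mathbb D_{\epsilon-\gamma}\},\qquad U_{\epsilon-\gamma}(x)\subset U^N(x)\subset U_{\epsilon+\gamma}(x),$$
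*and, for all $u$,*
$$G_{\epsilon+\gamma}(x,u)-\delta\le\tilde G(x,u)\le G_{\epsilon-\gamma}(x,u)+\delta.$$

*Proof.* Let $n(x,u)$ be the first $n$ with $\Pr(\mathbb D^n_{\epsilon+\gamma}\mid x,u)>\epsilon+\gamma$. It is finite exactly when $u\notin U_{\epsilon+\gamma}(x)$. Use the event of Proposition 1 with four test functions: $V_{\epsilon-\gamma}/H$, $V_{\epsilon+\gamma}/H$, the indicator of $\mathbb D_{\epsilon-\gamma}$, and the indicator of $\mathbb D_{\epsilon+\gamma}^{n(x,u)}$. The last is taken to be zero if $n(x,u)=\infty$. The error in (5) is $6\eta=\gamma$.

Suppose that all particles deleted so far lie in $\mathbb D_{\epsilon-\gamma}$, as they do initially. By (5), every control in $U_{\epsilon-\gamma}$ is then allowed at every good state. So no particle outside $\mathbb D_{\epsilon-\gamma}$ is ever deleted, and $U_{\epsilon-\gamma}\subset U^N$ at good states.

Conversely, suppose that all particles in $\mathbb D^n_{\epsilon+\gamma}$ belong to the final set $\mathbb I$, as they do for $n=0$. At a good state $y$, any control with $n(y,u)\le n$ then has $\sum_{j\in\mathbb I}c^j(y,u)>\epsilon$, by (5). So all particles in $\mathbb D^{n+1}_{\epsilon+\gamma}$ belong to $\mathbb I$. Induction proves the other two inclusions.

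For the values, let $e=\max_l(\Omega^l-V_{\epsilon-\gamma}(\xi^l))_+$. At good states, $\tilde G-G_{\epsilon-\gamma}\le e+\gamma H$. If $e>0$, a maximizing particle lies outside $\mathbb D_{\epsilon-\gamma}$. It therefore survives, and its exact optimal control is allowed. Hence $e\le\alpha(e+\gamma H)$, and $e+\gamma H\le\delta$.

Likewise, let $e'=\max_l(V_{\epsilon+\gamma}(\xi^l)-\Omega^l)_+$. If $e'>0$, a maximizing particle survives. It therefore lies outside $\mathbb D_{\epsilon+\gamma}$, and its minimizing control in (11) belongs to $U_{\epsilon+\gamma}$. The same computation gives the lower bound. ∎

**Corollary 2.** *Under Assumption 1, use the density of Theorem 1 and $\tau=\sqrt N$. For all $\epsilon$ outside a countable set, and for each $(x,u)$, $\tilde G(x,u)\to G_\epsilon(x,u)$ almost surely as $N\to\infty$.*

*Proof.* For fixed $\eta$, the pair $(\mathcal X,\sqrt N)$ is eventually $\eta$-admissible. By (6), the bounds of Theorem 3 then fail with probability at most $48NH|\mathbb U|e^{-\eta\sqrt N/3}$. By the Borel–Cantelli lemma, almost surely they hold for all large $N$.

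The monotone function $a\mapsto\int V_a\mathcal X$ is continuous outside a countable set. At a continuity point $\epsilon$, we have $V_{\epsilon\pm\gamma}\to V_\epsilon$ almost everywhere as $\gamma\downarrow0$, because $\mathcal X>0$. Hence $G_{\epsilon\pm\gamma}(x,u)\to G_\epsilon(x,u)$. Let $\eta\to0$ along a sequence. ∎

## VII. Examples

**Example VII.1 (saturated drift).** Let $w$ be standard Gaussian, and let the range of $f$ be the ball of radius $\sqrt{Pd}$, with $P$ fixed. The density $\mathcal X=\mathcal N(0,(1+P)I)$ is a mixture of translates of $\mathcal W$, and $D(p_\theta\|\mathcal X)\le\frac d2\log(1+P)$ on $\Theta$. The proof of Theorem 1(a) applies to it with this number in place of $C$. By Shannon's formula, $C=\frac d2\log(1+P)-o(d)$. At fixed $H$, $\delta$ and $|\mathbb U|$, therefore, $(1+P)^{d/2+o(d)}$ states are necessary and sufficient.

If the radius is a fixed number $a$, then $C\le a^2/2$ and the grid size is independent of $d$. A uniform bound on the likelihood ratio cannot detect this. Indeed, $p_\theta\le\Lambda\mathcal X$ for all $\theta\in\Theta$ forces $\Lambda\ge\mathbf Ee^{a|w|-a^2/2}\ge e^{(1-o(1))a\sqrt d}$, whatever $\mathcal X$ is.

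**Example VII.2 (the second-order Gaussian term).** Let $2\le\mu\le C_0$, $t=\sqrt{2C_0}+\sqrt{2\mu}$ and $d=\lfloor e^{t^2/2}\rfloor$. Take standard Gaussian noise, and let $\Theta$ consist of the coordinate vectors multiplied by $\sqrt{2C_0}$, so that $C\le C_0$. The sets
$$A_i=\{y:\ y_i>t,\ y_j\le t\text{ for }j\ne i\}$$
are disjoint, and $\int_{A_i}p_{\theta_i}\ge\Phi(-\sqrt{2\mu})/2$. For $\delta=\Phi(-\sqrt{2\mu})/5$, Lemma 2 gives
$$n^\star(\delta)\ge\tfrac12\big\lfloor e^{(\sqrt{C_0}+\sqrt\mu)^2}\big\rfloor,\qquad\log(1/\delta)=\mu+O(\log\mu).$$
At a fixed horizon, the exponent $(\sqrt C+\sqrt\lambda)^2$ is thus the best bound in terms of $C$ and $\delta$, up to a logarithmic correction to $\lambda$.

**Example VII.3 (the hypotheses on the noise).** Keep the ball of radius $\sqrt{Pd}$, whose Gaussian capacity is $C$, but take the noise $\frac12\mathcal N(0,I)+\frac12\mathcal N(0,Pd\,I)$. Revealing which component was drawn shows that the new capacity is at most $C/2+1/4$. The functions $g_i$ that Proposition 2 builds for Gaussian noise still have expectations above $1/4$. So $n^\star(1/8)\ge e^{C-4\sqrt C}/80$, and the exponent is asymptotically at least twice the capacity. Log-concavity cannot simply be dropped.

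Next let $w$ be uniform on a unit cube, and let $\Theta$ consist of the coordinate vectors multiplied by $t\in(0,1)$. The parts of the $d$ shifted cubes outside the original cube are disjoint, each of volume $t$. Hence $n^\star(\delta)\ge d/2$ for $\delta<t/2$. Putting half the mass of $q$ uniformly on the cube and half uniformly on these parts, (1) gives $C\le t\log d+\log2$. Thus the dimension-free Gaussian estimate does not extend to all log-concave noise.

## VIII. Conclusion

For bounded drift and log-concave noise, the capacity of one step of the dynamics determines, to leading exponential order, how many states DP must examine. A Monte Carlo grid with truncated weights attains this exponent. The same grid supports one-step probabilistic constraints, up to a small change of the violation level.

The lower bound concerns methods that prepare a solution for the whole state space; it does not apply to planners that read new costs for each queried state. It matches the number of particles, while the arithmetic of our algorithms is quadratic in that number. We do not claim that the error term $d^{3/4}\log2d$ is optimal.
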